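\documentclass[12pt]{article}
\usepackage[english]{babel}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{A.\arabic{lemma}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator*{\esssup}{ess\,sup}

\title{\bf The Variance Frontier of Bounded AR-GARCH Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The bounded AR-GARCH model of Barreto-Souza (2026) stays in $(-1,1)$ under a constraint that forces the persistence of the level and the persistence of the volatility to sum to less than one. We determine how far this constraint can be relaxed by any choice of conditional distributions. Fix the mean $m$, an autoregressive coefficient $0<\rho<1$, and GARCH(1,1) coefficients $\alpha>0$, $\beta\geq0$ with $\alpha+\beta<1$. Up to constants depending only on $m$, the largest variance of a stationary $[-1,1]$-valued process with these dynamics is
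\[
\max\left\{1-\rho,\ \frac{1}{\log(e+\Lambda)}\right\},\qquad \Lambda=\frac{\min(\alpha,1-\rho)}{1-\alpha-\beta}.
\]
As $\Lambda\to\infty$ we obtain its exact asymptotic value, uniformly in the coefficients, in terms of a Bernoulli convolution. For fixed $m$, $\rho$ and $\alpha$, it approaches its limit at the integrated boundary with the critical exponent $\log_2(1/\rho)$. The upper bounds are distribution-free, and we match them by constructing ergodic processes with conditional densities. We also find the exact frontier of the centred beta model, and the limiting frontier for general linear filters with GARCH$(p,q)$ errors whose first ARCH coefficient stays away from zero.
\end{abstract}

\section{Introduction}

An autoregression with GARCH errors \citep{eng1982,bol1986} is the usual description of a series whose level and volatility are both persistent. Realised correlations, rates and shares often have these features, but they also lie in a compact interval. The tension between boundedness and persistence of the level has been discussed by \cite{cav2005} and \cite{gra2010}. For volatility, \cite{bar2026} recently introduced the bounded GARCH (B-GARCH) processes, which combine a beta conditional distribution on $(-1,1)$ with a linear recursion for the conditional variance. The AR(1)-B-GARCH(1,1) model of that paper, with quadratic shocks, has conditional mean and variance
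\begin{equation}\label{eq:moments}
\mu_t=\rho_0+\rho Y_{t-1},\qquad h_t=\alpha_0+\alpha(Y_{t-1}-\mu_{t-1})^2+\beta h_{t-1},
\end{equation}
and is defined under the constraint
\begin{equation}\label{eq:source}
|\rho_0|+|\rho|+\alpha_0+4\alpha+\beta<1.
\end{equation}
(The coefficient called $\alpha_1$ there is our $4\alpha$.) Under \eqref{eq:source}, the level persistence $\rho$ and the volatility persistence $\alpha+\beta$ cannot both exceed $1/2$.

It is natural to ask how much of this restriction is due to the beta distribution, and how much is forced by boundedness itself. A similar question about positivity of the GARCH variance was studied by \cite{nelcao1992}. State-space constraints have also been studied for polynomial diffusions \citep{fillar2016} and for linear time series in cones \citep{seo2026}. For the dynamics \eqref{eq:moments}, we know of only two further facts, both elementary. A $[-1,1]$-valued variable with mean $m$ has variance at most $1-m^2$ \citep{bhadav2000}. In the other direction, innovations of constant modulus satisfy any stable GARCH recursion with a constant $h_t$, and for $\rho>0$ they achieve the variance
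\begin{equation}\label{eq:V0}
V_0=(1-|m|)^2\,\frac{1-\rho}{1+\rho}.
\end{equation}
Neither bound involves $\alpha$ or $\beta$, and their ratio diverges as $\rho\to1$.

In this paper we close that gap. We call the largest achievable variance the {\it variance frontier}. We find its order of magnitude for all $0<\rho<1$, $\alpha>0$, $\beta\geq0$ with $\alpha+\beta<1$, with constants depending only on $m$ (Theorem \ref{thm:order}). The GARCH coefficients enter only through the ratio $\Lambda=\min(\alpha,1-\rho)/(1-\alpha-\beta)$. When $\Lambda$ stays bounded, both persistences can tend to one while the variance stays away from zero, so \eqref{eq:source} is far from necessary. When $\Lambda\to\infty$ and $\rho\to1$, the variance must vanish, whatever the conditional distributions are. Theorem \ref{thm:sharp} gives the exact asymptotic frontier as $\Lambda\to\infty$, and Theorem \ref{thm:exponent} gives its critical exponent at the integrated boundary for fixed $\rho$ and $\alpha$. The beta model has a different frontier, which we compute exactly when $m=0$ (Proposition \ref{prop:beta}).

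The proofs borrow two ideas. The first is to confine a martingale by letting it fluctuate only along the level sets of a function. This idea underlies the stochastic and game representations of curvature flows \citep{sontou2003,kohser2006,larruf2020}. The two-point increments that implement it here are discrete analogues of the structure equations of \cite{eme1989}. The second idea is the martingale used by \cite{nov1990} and \cite{novkor2008} for first passage times of autoregressions. We add a truncated version of their function to the conditional variance, and show that this sum yields both the obstruction and the matching construction.

Section \ref{sec:model} defines the frontier and gives its order. Section \ref{sec:asym} contains the sharp asymptotics. Section \ref{sec:gen} treats general filters and higher orders, and Section \ref{sec:app} revisits the empirical fit of \cite{bar2026}. Section \ref{sec:conc} concludes. All proofs are in the Appendix.

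\section{Model specification and the variance frontier}\label{sec:model}

Throughout Sections \ref{sec:model} and \ref{sec:asym} we assume that
\begin{equation}\label{eq:range}
|m|<1,\qquad 0<\rho<1,\qquad \alpha>0,\qquad \beta\geq0,\qquad \alpha+\beta<1,
\end{equation}
and we write
\[
\rho_0=(1-\rho)m,\qquad \delta=1-\rho,\qquad \gamma=1-\alpha-\beta,\qquad \Lambda=\frac{\min(\alpha,\delta)}{\gamma}.
\]

\begin{definition}\label{def:model}[Bounded AR(1)-GARCH(1,1) processes]
Let $\{(Y_t,h_t)\}_{t\in\mathbb Z}$ be strictly stationary, with natural filtration $\{\mathcal F_t\}$, and put $\epsilon_t=Y_t-\rho_0-\rho Y_{t-1}$. We call it an $\operatorname{AR}(1)$-$\operatorname{GARCH}(1,1)$ process if, for some $\alpha_0>0$,
\[
E(\epsilon_t\mid\mathcal F_{t-1})=0,\qquad E(\epsilon_t^2\mid\mathcal F_{t-1})=h_t=\alpha_0+\alpha\epsilon_{t-1}^2+\beta h_{t-1}.
\]
We call it bounded if $|Y_t|\leq1$ almost surely. The variance frontier $V=V(m,\rho,\alpha,\beta)$ is the supremum of $\Var(Y_t)$ over all $\alpha_0>0$ and all bounded processes.
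\end{definition}

Only two conditional moments are prescribed, as in the semi-strong GARCH models of \cite{dronij1993}. For a bounded process, stationarity gives
\[
E(Y_t)=m,\qquad \sigma^2\equiv E(h_t)=\frac{\alpha_0}{\gamma},\qquad \Var(Y_t)=\frac{\sigma^2}{1-\rho^2}.
\]

\begin{remark}
Shrinking $Y_t$ towards $m$ lowers $\alpha_0$ and leaves $m,\rho,\alpha,\beta$ unchanged. Hence a bounded process with intercept $\alpha_0$ exists if $\alpha_0<\gamma(1-\rho^2)V$, and none exists if $\alpha_0>\gamma(1-\rho^2)V$. Finding $V$ is therefore the same as finding the weakest possible replacement for \eqref{eq:source}.
\end{remark}

We begin with conditional distributions that reach both endpoints, as the beta distribution does.

\begin{proposition}\label{prop:beta}
Let $V_{\rm beta}=1-2\rho\alpha/(\delta\gamma)$. Then,\\
(i) if the conditional distribution of a bounded process almost surely has both $-1$ and $1$ in its support, we have $\Var(Y_t)\leq V_{\rm beta}$;\\
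(ii) if $m=0$, every variance in $(0,V_{\rm beta})$ is attained by a bounded process with beta conditional distributions on $(-1,1)$.
\end{proposition}

Such distributions therefore require $\alpha<\delta\gamma/(2\rho)$, so the ARCH coefficient must vanish when either persistence tends to one with $\rho$ bounded away from zero. Our first main result shows that boundedness alone is much less restrictive.

\begin{theorem}\label{thm:order}
There are constants $0<c_m<C_m<\infty$, depending only on $m$, such that under \eqref{eq:range}
\[
c_m\max\left\{1-\rho,\frac1{\log(e+\Lambda)}\right\}\leq V\leq C_m\max\left\{1-\rho,\frac1{\log(e+\Lambda)}\right\}.
\]
\end{theorem}

\begin{remark}
If $\alpha+\beta\leq\rho$, then $\Lambda\leq1$. So the variance can stay away from zero whenever the volatility is no more persistent than the level, however close both are to a unit root. Conversely, a bounded process with $\Var(Y_t)>C_m(1-\rho)$ must satisfy
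\[
\frac{1}{1-\alpha-\beta}\leq\frac{\exp\{C_m/\Var(Y_t)\}}{\min(\alpha,1-\rho)}.
\]
This limits the mean-reversion time of its volatility.
\end{remark}

\begin{remark}\label{rem:regular}
The lower bounds on $V$ in Theorems \ref{thm:order}, \ref{thm:sharp} and \ref{thm:exponent} come from ergodic $(-1,1)$-valued processes whose conditional distributions are mixtures of two uniform densities. The three theorems thus remain true if Definition \ref{def:model} is restricted to ergodic processes with conditional densities. Near a boundary, these processes make either a small outward move or a larger and less likely inward move. The inward move raises $h_t$, and mean reversion must remove that increase. This is why $\gamma$ matters.
\end{remark}

\section{Asymptotics of the frontier}\label{sec:asym}

Let $\xi_0,\xi_1,\ldots$ be independent fair signs. The Bernoulli convolution $B_\rho=\sum_{j\geq0}\rho^j\xi_j$ has moment generating function $M(u)=\prod_{j\geq0}\cosh(\rho^ju)$. For $\lambda>0$, define
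\[
\ell_\rho(\lambda)=\inf_{u>0}\frac{\lambda+\log M(u)}{u}.
\]
This is the Chernoff bound for the upper $e^{-\lambda}$-quantile of $B_\rho$.

\begin{theorem}\label{thm:sharp}
Fix $m$. As $\Lambda\to\infty$, uniformly over $(\rho,\alpha,\beta)$ satisfying \eqref{eq:range},
\[
V=\{1+o(1)\}\,\frac{(1-|m|)^2}{(1-\rho^2)\,\ell_\rho(\log\Lambda)^2}.
\]
In particular, along any sequence with $\Lambda\to\infty$,\\
(i) $V\sim(1-|m|)^2/(2\log\Lambda)$ if $(1-\rho)\log\Lambda\to0$;\\
(ii) $V\sim V_0$, with $V_0$ as in \eqref{eq:V0}, if $(1-\rho)\log\Lambda\to\infty$.
\end{theorem}

\begin{remark}
Equivalently, the nearer boundary must lie at least $\{1+o(1)\}\sigma\ell_\rho(\log\Lambda)$ away from the mean, and this distance suffices. It is the distance at which Chernoff's bound gives a violation probability of $1/\Lambda$ for the autoregression with innovations $\pm\sigma$. In regime (i) it equals $\sqrt{2\log\Lambda}$ marginal standard deviations, to first order.
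\end{remark}

For fixed $\rho$ and $\alpha$, part (ii) says that a nearly integrated process can do little better than one with constant volatility. The next theorem measures the gain.

\begin{theorem}\label{thm:exponent}
Fix $m$, $\rho$ and $\alpha$. There are constants $0<c<C<\infty$, depending on these three parameters, such that for all $\beta<1-\alpha$ sufficiently close to $1-\alpha$,
\[
c\,(1-\alpha-\beta)^{\log_2(1/\rho)}\leq V-V_0\leq C\,(1-\alpha-\beta)^{\log_2(1/\rho)}.
\]
\end{theorem}

The exponent is the reciprocal of the local dimension of the law of $B_\rho$ at the endpoints of its support; see \cite{kerste2026} for the extremes of the corresponding autoregression. For $\rho=0.9$ the exponent is about $0.15$, so the convergence is slow.

\section{Generalisation}\label{sec:gen}

The limit $V_0$ has a counterpart for any linear conditional mean. Fix $|m|<1$, orders $p,q$, and a square-summable real sequence $\{\psi_j\}_{j\geq0}$ with $\psi_0=1$. Consider strictly stationary sequences $\{(Y_t,\epsilon_t,h_t)\}$ such that
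\[
Y_t=m+\sum_{j\geq0}\psi_j\epsilon_{t-j}\in[-1,1],\qquad h_t=\alpha_0+\sum_{i=1}^p\alpha_i\epsilon_{t-i}^2+\sum_{j=1}^q\beta_jh_{t-j}.
\]
Here $\epsilon_t$ is a square-integrable martingale difference with conditional variance $h_t$, for the natural filtration of the triple. The coefficients $\alpha_1,\ldots,\alpha_p,\beta_1,\ldots,\beta_q$ are non-negative with sum less than one. Let $V_\psi$ be the supremum of $\Var(Y_t)$ over $\alpha_0>0$ and all such sequences, with $V_\psi=0$ if there are none.

\begin{theorem}\label{thm:general}
Suppose that $\sum_{i=1}^p\alpha_i+\sum_{j=1}^q\beta_j\to1$ with $\alpha_1$ bounded away from zero. Then
\[
V_\psi\longrightarrow(1-|m|)^2\,\frac{\sum_{j\geq0}\psi_j^2}{\big(\sum_{j\geq0}|\psi_j|\big)^2},
\]
where the limit is zero if $\sum_{j\geq0}|\psi_j|=\infty$.
\end{theorem}

In particular, a bounded series with a fixed long-memory ARFIMA filter has vanishing variance in this limit.

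\section{Realised correlation example}\label{sec:app}

For the monthly realised correlation between the funds VNQ and TLT, \cite{bar2026} reports the Gaussian AR(1)-GARCH(1,1) estimates
\[
(\rho_0,\rho,\alpha_0,\alpha,\beta)=(0.0156,\ 0.5597,\ 0.0135,\ 0.0743,\ 0.8024).
\]
We treat these point estimates as exact. They give $2\rho\alpha/(\delta\gamma)\approx1.53$, so $V_{\rm beta}<0$. By Proposition \ref{prop:beta}, no beta model on $(-1,1)$ has these values of $\rho$, $\alpha$ and $\beta$, whatever its intercepts. Relaxing \eqref{eq:source} within the beta family cannot reach them.

On the other hand, the implied mean and variance are about $0.035$ and $0.159$, while $V\geq V_0\approx0.263$. The fitted conditional moments are therefore compatible with boundedness. The boundary violations reported for this fit come from the Gaussian distribution and are not forced by its moment equations.

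\section{Conclusion and future research}\label{sec:conc}

We have determined, up to constants depending on the mean, which stable AR(1)-GARCH(1,1) dynamics with $\rho>0$ and $\alpha>0$ a bounded series can have. The answer is asymptotically exact as $\Lambda\to\infty$. Conditional distributions that reach both endpoints require $\alpha<\delta\gamma/(2\rho)$. State-dependent supports remove this restriction, at a cost in variance that is at most logarithmic in $\Lambda$.

Our constructions use two-component mixtures, and we do not know the frontier for unimodal conditional distributions. We have treated only quadratic shocks, so the exponential specification of \cite{bar2026} is not covered. A version of Theorem \ref{thm:sharp} that is uniform over the filters of Section \ref{sec:gen} also remains open.

\section*{Appendix}

By the symmetry $Y_t\mapsto-Y_t$ we take $m\geq0$. Define $R>0$ by
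\begin{equation}\label{eq:R}
V=\frac{(1-m)^2}{(1-\rho^2)R^2},
\end{equation}
so that $R$ is the infimum of $(1-m)/\sigma$ over bounded processes. We work with rescaled centred processes $X_t={\rm const}\cdot(Y_t-m)$, and keep the symbols $h_t$, $\alpha_0$ and $\sigma$ for the rescaled quantities. If $(X_{t-1},h_t)=(x,h)$ and the innovation equals $v$, the next state is
\begin{equation}\label{eq:step}
x'=\rho x+v,\qquad h'=\alpha_0+\alpha v^2+\beta h=h+\gamma(\sigma^2-h)+\alpha(v^2-h).
\end{equation}
For $a,b>0$, the centred variable with values $a$ and $-b$ has variance $ab$.

Given $U>0$, put $u_k=\rho^kU$ and
\[
G_+(x)=\sum_{k\geq0}\frac{e^{u_kx}-1}{M(u_k)},\qquad G(x)=\sum_{k\geq0}\frac{\cosh(u_kx)-1}{M(u_k)}.
\]
These series and their derivatives converge locally uniformly. The function $G_+$ is a truncated, discretised form of the function in Proposition 2 of \cite{novkor2008}, and $G$ is its even part. Since $M(u_k)=\cosh(u_k)M(u_{k+1})$, a telescoping sum gives
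\begin{align}
\tfrac12\{G_+(\rho x+1)+G_+(\rho x-1)\}&=G_+(x)+1-e^{Ux}/M(U),\label{eq:tel1}\\
\tfrac12\{G(\rho x+1)+G(\rho x-1)\}&=G(x)+1-\cosh(Ux)/M(U).\label{eq:tel2}
\end{align}
The first lemma is the obstruction and the second is the construction.

\begin{lemma}\label{lem:obs}
Let $\{(X_t,h_t)\}$ be a centred $\operatorname{AR}(1)$-$\operatorname{GARCH}(1,1)$ process with $X_t\in[-L',L]$, where $L\leq1/\delta$, and let $H=\esssup h_t$. For $U,\kappa>0$, put $D=G_+'(L)$ and $\Omega=G_+(L)-G_+(-L')$. Then the following three conditions cannot all hold:\\
(a) $e^{UL}\leq M(U)/2$;\\
(b) $\kappa\geq4\gamma(H-\sigma^2)$;\\
(c) $H-1>\kappa(1+\Omega)+(\kappa/\alpha)\min\{1+\Omega,\ (1+2D)U\}$.
\end{lemma}

\begin{proof}
Suppose they all hold. Let $\Psi(x,h)=h+\kappa G_+(x)$ and $\Psi^*=\esssup\Psi(X_{t-1},h_t)$. Since $G_+$ is increasing, $H+\kappa G_+(-L')\leq\Psi^*<\infty$. The event $\Psi(X_{t-1},h_t)>\Psi^*-\kappa/8$ has positive probability, whereas $\Psi(X_t,h_{t+1})\leq\Psi^*$ almost surely.

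Condition on $\mathcal F_{t-1}$ at a typical point of this event. We obtain a state $(x,h)$ with $x\in[-L',L]$ and
\begin{equation}\label{eq:hrange}
1<H-\kappa(1+\Omega)\leq h\leq H.
\end{equation}
We also obtain a distribution with mean zero and variance $h$ which, by \eqref{eq:step} and (b), is carried by the set of $v$ satisfying
\[
\rho x+v\in[-L',L],\qquad F(v)\equiv\alpha(v^2-h)+\kappa\{G_+(\rho x+v)-G_+(x)\}\leq\frac{3\kappa}8.
\]
As $F$ is convex, this set is a compact interval $[-b_0,a]$, with $a,b_0>0$. Integrating $(a-v)(v+b_0)\geq0$ gives $ab_0\geq h$. Put $b=h/a\leq b_0$, and let $\zeta$ be the centred variable with values $a$ and $-b$. Then $E(\zeta^2)=h$ and
\begin{equation}\label{eq:EF}
E\{F(\zeta)\}\leq3\kappa/8.
\end{equation}

We next bound the asymmetry of $\zeta$. If $b>a$, then $b>\sqrt h>1$, and $F(-b)\leq\kappa$ gives
\[
\alpha b(b-a)\leq\kappa\{1+G_+(x)-G_+(\rho x-b)\}.
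\]
The difference $G_+(x)-G_+(\rho x-b)$ is at most $\Omega$. It is also at most $D(\delta L+b)\leq2Db$, because $0<G_+'\leq D$ on $(-\infty,L]$. In all cases, therefore,
\[
(b-a)^+\leq(\kappa/\alpha)\min\{1+\Omega,\ 1+2D\}.
\]
Together with (c) and \eqref{eq:hrange}, this yields
\begin{equation}\label{eq:skew}
h-(b-a)^+\min(1,U)>1.
\end{equation}

Let $w(u)$ be the derivative of $\log E(e^{u\zeta})$. From $\zeta^2=h+(a-b)\zeta$ we get $w'=h+(a-b)w-w^2$, with $w(0)=0$. At any zero of $w-\tanh$ in $[0,U]$, the derivative of $w-\tanh$ equals $h-1+(a-b)\tanh u$, which is positive by \eqref{eq:skew}. Hence $w\geq\tanh$ on $[0,U]$, and so $E(e^{u\zeta})\geq\cosh u$ there. Applying this to each term of $G_+$, and using \eqref{eq:tel1} and (a), we find
\[
E\{F(\zeta)\}\geq\kappa\{1-e^{Ux}/M(U)\}\geq\kappa/2.
\]
This contradicts \eqref{eq:EF}.
\end{proof}

\begin{lemma}\label{lem:con}
Let $\kappa,U,L>0$ and $0<\eta<1$. Let $\Phi(x)$ be either $\kappa x^2$ or $\kappa G(x)$, and put
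\[
Q(x,h)=\tfrac12\{\Phi(\rho x+\sqrt h)+\Phi(\rho x-\sqrt h)\},\qquad \omega=\min\left\{1,\frac{\Phi(L)}{\alpha L^2}\right\}.
\]
Assume that\\
(a) $Q(x,1-z)-z<\gamma(\eta-z)$ whenever $|x|\leq L$ and $z\equiv\Phi(x)<1$;\\
(b) $\Phi(L)\geq1$ or $\delta(\delta+\rho\omega)L^2>1$.\\
Then there is an ergodic centred $\operatorname{AR}(1)$-$\operatorname{GARCH}(1,1)$ process with $|X_t|<L$ and $\sigma^2=1-\eta$, whose conditional distributions are mixtures of two uniform densities. In particular, $R\leq L/\sqrt{1-\eta}$.
\end{lemma}

\begin{proof}
The function $\Phi$ is even and convex, and $\Phi(x)/x^2$ is positive and non-decreasing in $|x|$. The function $Q(x,h)$ is increasing and convex in $h$, being a power series in $h$ with non-negative coefficients. Put $\alpha_0=\gamma(1-\eta)$ and consider the non-empty compact set
\[
K=\{(x,h):\ |x|\leq L,\ h\geq\alpha_0,\ h+\Phi(x)\leq1\}.
\]

{\it Step 1: a two-point innovation.} For $(x,h)\in K$, let $\mu=\rho x$ and $F(v)=\alpha v^2+\Phi(\mu+v)$. The slope of the chord of $F$ over $[-h/a,a]$ is continuous and strictly increasing in $a>0$. It is negative for small $a$ and positive for large $a$. So there is a unique pair $a,b>0$ with $ab=h$ and $F(a)=F(-b)$, and it depends continuously on $(x,h)$. Let $\zeta$ be the centred variable with values $a$ and $-b$.

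By symmetry we may assume $x\geq0$ in Steps 1--3. The equation $F(a)=F(-b)$ reads
\begin{equation}\label{eq:equal}
\alpha(b^2-a^2)=\Phi(\mu+a)-\Phi(\mu-b).
\end{equation}
Its left side has the sign of $b-a$, and its right side has the sign of $2\mu+a-b$. These two numbers sum to $2\mu\geq0$, so both are non-negative. Thus $a\leq\sqrt h$ and $|\mu-b|\leq\mu+a$.

{\it Step 2: the bound on $h+\Phi(x)$ is preserved.} We claim that $E\{\Phi(\mu+\zeta)\}\leq Q(x,h)$. For $\Phi(x)=\kappa x^2$ this is an equality. For $\Phi=\kappa G$, let $a$ vary with $b=h/a$, and write $y=\mu+(a-b)/2$ and $r=(a+b)/2$. For $u>0$, direct differentiation gives
\[
\frac{d}{da}E\big[\cosh\{u(\mu+\zeta)\}\big]=\frac{2hu}{a^2+h}\,\sinh(uy)\left\{\cosh(ur)-\frac{\sinh(ur)}{ur}\right\}.
\]
By Step 1, $y\geq0$ at the chosen value of $a$, and $y$ increases with $a$. The expectation therefore does not decrease as $a$ is raised to $\sqrt h$. Summing over the terms of $G$ proves the claim.

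With $v=\zeta$ in \eqref{eq:step}, the quantity $h'+\Phi(x')=\alpha_0+\beta h+F(\zeta)$ is non-random, so it equals its mean. Put $z=\Phi(x)$, so that $0<h\leq1-z$. By the claim and (a),
\begin{equation}\label{eq:top}
h'+\Phi(x')\leq\gamma(1-\eta)+(1-\gamma)(1-z)+Q(x,1-z)<1.
\end{equation}

{\it Step 3: $|x'|<L$.} If $\Phi(L)\geq1$, this follows from \eqref{eq:top}. Otherwise, suppose that $\mu+a\geq L$, and let $c=\Phi(L)/L^2$. Monotonicity of $\Phi(x)/x^2$ gives
\[
\Phi(\mu+a)-\Phi(\mu-b)\geq c\{(\mu+a)^2-(\mu-b)^2\}.
\]
By \eqref{eq:equal}, $\alpha(b-a)\geq c(2\mu+a-b)$. Hence $b\geq a+2c\mu/(\alpha+c)\geq a+\omega\mu$. Since $a\geq L-\mu\geq\delta L$, we obtain
\[
1\geq h=ab\geq a\{(1-\omega)a+\omega(a+\mu)\}\geq\delta(\delta+\rho\omega)L^2,
\]
contrary to (b). So $|x'|\leq\mu+a<L$.

{\it Step 4: smoothing and stationarity.} Replace $\zeta$ by $\sqrt{1-\tau^2}\,\zeta+\tau\sqrt h\,W$, where $W$ is independent of $\zeta$ and uniform on $[-\sqrt3,\sqrt3]$. This keeps the mean and the variance. By compactness and continuity, the strict inequalities of Steps 2 and 3 persist on all of $K$ for some $\tau>0$. Also, $h'\geq\alpha_0$ always holds.

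Thus \eqref{eq:step} defines a Feller kernel on the compact set $K$. Its invariant probability measures form a non-empty compact convex set, and an extreme point gives a stationary ergodic chain. This is the required process. Taking $Y_t=m+(1-m)X_t/L$ gives the bound on $R$.
\end{proof}

\begin{lemma}\label{lem:ell}
Write $\varphi=\log M$, $\ell=\ell_\rho(\lambda)$ and $n=\lfloor\lambda/\log2\rfloor$. Then,\\
(i) $(1-\rho^2)\varphi(u)\geq\log\cosh u$ for $u>0$;\\
(ii) $(1-\rho^n)/\delta\leq\ell\leq1/\delta$;\\
(iii) $\min\{(1-\rho^2)^{-1},\lambda\}\leq(1-\rho^2)\ell^2\leq2\lambda$, and $(1-\rho^2)\ell^2\sim2\lambda$ if $\delta\lambda\to0$;\\
(iv) $\liminf_{\lambda\to\infty}\inf_{0<\rho<1}\delta\ell^2\geq1$.
\end{lemma}

\begin{proof}
The function $y\mapsto\log\cosh\sqrt y$ is concave and vanishes at zero. Hence $\log\cosh(\rho^ju)\geq\rho^{2j}\log\cosh u$, which gives (i). The upper bounds in (ii) and (iii) follow from $\log\cosh y\leq\min(y,y^2/2)$ for $y\geq0$. The lower bound in (ii) follows by applying $\log\cosh y\geq y-\log2$ to the first $n$ factors of $M$.

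For $0\leq t\leq1$, the Legendre transform of $\log\cosh$ is $\sum_{j\geq1}t^{2j}/\{2j(2j-1)\}$, which is at most $(t^2+t^4)/2$. By (i), it follows that $\ell\geq t/(1-\rho^2)$ whenever $(t^2+t^4)/2\leq(1-\rho^2)\lambda$. The choice $t^2=\min\{1,(1-\rho^2)\lambda\}$ gives the lower bound in (iii). When $\delta\lambda\to0$ we may take $t^2\sim2(1-\rho^2)\lambda$, which gives the equivalence.

Finally, if $\delta\leq1/4$ and $\lambda\geq2$, then (iii) gives $\delta\ell^2\geq1$. If $\delta>1/4$, then (ii) gives $\delta\ell^2\geq\{1-(3/4)^n\}^2$. This proves (iv).
\end{proof}

\begin{proof}{\it [Proposition \ref{prop:beta}]}.\\
(i) For every $n$, almost surely,
\[
1\geq E(Y_t^2\mid\mathcal F_{t-1})\geq(\rho_0+\rho Y_{t-1})^2+\sum_{j=1}^n\beta^{j-1}(\alpha_0+\alpha\epsilon_{t-j}^2).
\]
By successive conditioning, every vector of signs lies in the support of $(Y_{t-n-1},\ldots,Y_{t-1})$. By continuity, the right side is at most one at both alternating sign vectors. Average these two inequalities. The terms linear in $\rho_0$ cancel, and those in $\rho_0^2$ may be dropped. Letting $n\to\infty$ gives
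\[
\rho^2+\bar h\leq1,\qquad \bar h\equiv\frac{\alpha_0+\alpha(1+\rho)^2}{1-\beta}.
\]
Since $1-\beta=\alpha+\gamma$ and $\alpha_0=\gamma(1-\rho^2)\Var(Y_t)$, this is equivalent to $\Var(Y_t)\leq V_{\rm beta}$.\\
(ii) For the corresponding $\alpha_0$ we have $\rho^2+\bar h<1$. So the beta distribution on $(-1,1)$ with mean $\rho x$ and variance $h$ exists, and is weakly continuous in $(x,h)$, on $[-1,1]\times[\alpha_0,\bar h]$. This compact set is invariant because $|\epsilon_t|\leq1+\rho$. The resulting Feller chain has an invariant distribution.
\end{proof}

\begin{proof}{\it [Theorem \ref{thm:sharp}]}.\\
By \eqref{eq:R}, we must show that $R/\ell_\rho(\log\Lambda)\to1$ uniformly. Parts (i) and (ii) then follow from Lemma \ref{lem:ell}. Fix $s>1$. In this proof, $C$ denotes constants depending only on $s$ and $m$.

{\it Lower bound on $R$.} Put $\lambda=\log\Lambda\geq1$, $\ell=\ell_\rho(\lambda)$, $L=\ell/s$ and $L'=L(1+m)/(1-m)$. Given a bounded process, let $X_t=L(Y_t-m)/(1-m)\in[-L',L]$. We claim that $H=\esssup h_t<s^2$ once $\Lambda$ exceeds a threshold depending only on $s$ and $m$. The claim gives $\sigma<s$, and hence $R\geq\ell/s^2$.

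Suppose that $H\geq s^2$. After shrinking $X_t$ we may assume that $H=s^2$. We verify the three conditions of Lemma \ref{lem:obs} with $\kappa=4s^2\gamma$, noting that $L\leq1/\delta$. Condition (b) is immediate. By the definition of $\ell$,
\begin{equation}\label{eq:chernoff}
uL-\varphi(u)\leq\lambda/s-(1-1/s)\varphi(u),\qquad u>0.
\end{equation}
Choose $U$ with $(1-1/s)\varphi(U)=\lambda+\log2$. Then (a) holds.

Lemma \ref{lem:ell}(i) gives $\log\cosh U\leq C\delta\lambda$. Since $\log\cosh U\geq\min(U,U^2)/3$, we get $U\leq C\lambda\sqrt\delta$. By \eqref{eq:chernoff},
\[
D=\sum_{k\geq0}\frac{u_ke^{u_kL}}{M(u_k)}\leq\frac{\Lambda^{1/s}U}{\delta}\leq\frac{C\lambda\Lambda^{1/s}}{\sqrt\delta}.
\]
Also, $\Omega\leq(L+L')D$, and $L\leq\sqrt{2\lambda/\delta}$ by Lemma \ref{lem:ell}(iii). Hence
\[
1+\Omega\leq C\lambda^2\Lambda^{1/s}/\delta,\qquad (1+2D)U\leq C\lambda^2\Lambda^{1/s}.
\]
The right side of (c) is therefore at most
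\[
C\lambda^2\Lambda^{1/s}\left(\frac\gamma\delta+\frac\gamma\alpha\right)\leq2C\lambda^2\Lambda^{1/s-1}.
\]
This is less than $s^2-1$ for large $\Lambda$. So (c) holds too, which contradicts Lemma \ref{lem:obs} and proves the claim.

{\it Upper bound on $R$.} Put $\eta=1-s^{-2}$. We prove a slightly more general statement: there is $A_0=A_0(s)$ such that
\begin{equation}\label{eq:upper}
R\leq s^4\ell_\rho(\log A)\qquad\mbox{whenever } A\geq\max(\Lambda,A_0)\mbox{ and }\gamma/\delta<2\eta.
\end{equation}
Put $\lambda=\log A$, $\ell=\ell_\rho(\lambda)$ and $L=s^3\ell$. Choose $U$ with $Us\ell\geq\lambda+\varphi(U)$. We apply Lemma \ref{lem:con} with $\Phi=\kappa G$ and $\kappa=\gamma\eta/2$.

Let $z=\Phi(x)<1$. By \eqref{eq:tel2}, $Q(x,1)\leq z+\kappa$. Also, $Q(x,0)=\Phi(\rho x)\leq(1-\delta)z$. Convexity of $Q(x,\cdot)$ gives $Q(x,1-z)-z\leq\kappa-\delta z^2$. Since
\[
\gamma z-\delta z^2\leq\gamma^2/(4\delta)<\gamma\eta/2,
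\]
condition (a) holds.

For $u\in[U/s,U]$ we have $uL-\varphi(u)\geq Us^2\ell-\varphi(U)\geq s\lambda$. As $\rho^k\geq1-k\delta$, at least $(1-1/s)/\delta$ of the $u_k$ lie in this interval. Thus, for $A_0$ large,
\[
\Phi(L)\geq\frac{\gamma\eta}{2}\cdot\frac{1-1/s}{\delta}\left(\frac{A^s}2-1\right)>\frac{\gamma A}{\delta}\geq\min\left(\frac\alpha\delta,1\right).
\]
If $\alpha\geq\delta$, then $\Phi(L)>1$. If $\alpha<\delta$, then $\delta\Phi(L)/\alpha>1$, and Lemma \ref{lem:ell}(iv) gives $\delta L^2>1$ for $A_0$ large. In that case $\delta(\delta+\rho\omega)L^2\geq\delta\omega L^2>1$. So (b) holds in both cases, and \eqref{eq:upper} follows.

Since $\gamma/\delta\leq1/\Lambda$, we may take $A=\Lambda$ once $\Lambda$ is large. We have shown that $s^{-2}\leq R/\ell_\rho(\log\Lambda)\leq s^4$ for all $\Lambda$ above a threshold depending only on $s$ and $m$. As $s>1$ is arbitrary, the proof is complete.
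\end{proof}

\begin{proof}{\it [Theorem \ref{thm:order}]}.\\
By Lemma \ref{lem:ell}, $(1-\rho^2)\ell_\rho(\lambda)^2$ is within a factor of $2$ of $\min(1/\delta,\lambda)$. So Theorem \ref{thm:sharp} gives the result for $\Lambda\geq\Lambda_0$, where $\Lambda_0$ depends only on $m$.

For $\Lambda<\Lambda_0$, the maximum in the statement lies between $1/\log(e+\Lambda_0)$ and $1$, and $V\leq1$. It remains to bound $\delta R^2$ by a constant depending only on $m$. If $\gamma<\delta$, this follows from Lemma \ref{lem:ell}(iii) and \eqref{eq:upper}, with $s=2$ and $A=\max\{\Lambda_0,A_0(2)\}$.

If $\gamma\geq\delta$, apply Lemma \ref{lem:con} with $\Phi(x)=\gamma x^2/2$, $L^2=2/\gamma$ and $1-\eta=\delta/(4\gamma)$. Here $\Phi(L)=1$, and condition (a) reads
\[
\delta/4<(1-\rho^2)z+\gamma(1-z)/2.
\]
This holds for all $z\in[0,1]$. Hence $R^2\leq8/\delta$.
\end{proof}

\begin{proof}{\it [Theorem \ref{thm:exponent}]}.\\
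Constants now depend on $m$, $\rho$ and $\alpha$. Let $d=\log2/\log(1/\rho)$, so the exponent in the theorem is $1/d$. Consider the product
\[
e^{-u/\delta}M(u)=\prod_{j\geq0}\frac{1+e^{-2\rho^ju}}2.
\]
The factors with $\rho^ju<1$ have product in $[e^{-1/\delta},1]$. There are $\log(1+u)/\log(1/\rho)+O(1)$ other factors, and the product of their numerators lies between $1$ and a constant. Hence
\begin{equation}\label{eq:M}
c(1+u)^d\leq e^{u/\delta}/M(u)\leq C(1+u)^d,\qquad u>0.
\end{equation}

{\it Upper bound.} Take a bounded process with $\Var(Y_t)>V_0$, that is, with $\sigma>\delta(1-m)$. Rescale it as $X_t=L(Y_t-m)/(1-m)$, and put $L'=L(1+m)/(1-m)$. The ratio $\sqrt H/(\delta L)$ exceeds one and does not depend on $L$. So we can choose $L$ such that
\[
\delta L=1-\eta,\qquad \sqrt H=1+\eta,\qquad\mbox{for some }\eta\in(0,1).
\]
Then $\sigma>1-\eta$, so $H-\sigma^2\leq4\eta$. Condition (b) of Lemma \ref{lem:obs} holds with $\kappa=16\gamma\eta$. By \eqref{eq:M}, condition (a) holds for $U$ large enough.

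In the series for $\Omega$, the terms with $u_k\leq1$ are at most $Cu_k$, and the others are at most $Cu_k^de^{-u_k\eta/\delta}$. As the $u_k$ form a geometric progression, $1+\Omega\leq C\eta^{-d}$ uniformly in $U$. Condition (c) must fail, so
\[
2\eta\leq H-1\leq C\gamma\eta^{1-d}.
\]
Thus $\eta\leq C\gamma^{1/d}$. For small $\gamma$, it follows that
\[
\frac{\Var(Y_t)}{V_0}=\frac{\sigma^2}{(\delta L)^2}\leq\left(\frac{1+\eta}{1-\eta}\right)^2\leq1+C\gamma^{1/d}.
\]

{\it Lower bound.} We apply Lemma \ref{lem:con} with $\Phi=\kappa G$ and
\[
\eta=\theta\gamma^{1/d},\qquad L=(1-\eta)/\delta,\qquad U=1/\eta,\qquad \kappa=\gamma\eta/2,
\]
where $\theta>0$ is a constant. For small $\eta$, the first term of $G$ and \eqref{eq:M} give $\Phi(L)\geq c\theta^{-d}\eta$, with $c$ independent of $\theta$. Fix $\theta$ so small that $\rho\delta c\theta^{-d}/\alpha\geq2$. For small $\gamma$,
\[
\delta(\delta+\rho\omega)L^2=(1-\eta)^2+\rho\delta\min\{L^2,\Phi(L)/\alpha\}\geq(1-\eta)^2+2\eta>1,
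\]
which is condition (b).

To verify (a), let $|x|\leq L$ and $z=\Phi(x)<1$. If $z<\eta/2$, then \eqref{eq:tel2} gives $Q(x,1-z)-z\leq\kappa<\gamma(\eta-z)$. Now let $z\geq\eta/2$, and write $g_k=\cosh(u_kx)/M(u_k)$. By \eqref{eq:tel2},
\begin{equation}\label{eq:Qexact}
Q(x,1-z)-z=\kappa-\kappa g_0-\kappa\sum_{k\geq0}g_{k+1}\left\{1-\frac{\cosh(u_k\sqrt{1-z})}{\cosh u_k}\right\}.
\end{equation}
The $k$th term of $G(x)$ is at most $Cu_k^2$ if $u_k\leq1$, and at most $Cu_k^d$ otherwise. So the terms with $k>n$ contribute to $z$ at most
\[
C\kappa\{1+(\rho^n/\eta)^d\}=C\eta(\gamma+\rho^{nd}\theta^{-d})/2.
\]
Fix $n$ so that this is at most $\eta/4$ for all small $\gamma$. Then $\kappa\sum_{k=0}^ng_k\geq z/2$.

For $k<n$, we have $u_k\sqrt{1-z}\leq u_k-\rho^k/4$, and $u_k\to\infty$ as $\gamma\to0$. So for small $\gamma$, the braces in \eqref{eq:Qexact} with $k<n$ are at least a constant $c_1\in(0,1)$. The remaining braces are non-negative. Therefore
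\[
Q(x,1-z)-z\leq\kappa-c_1z/2<\gamma(\eta-z)
\]
once $\gamma<c_1/2$. Lemma \ref{lem:con} now gives $R\leq\sqrt{1-\eta}/\delta$. Hence $V\geq V_0/(1-\eta)\geq V_0(1+\theta\gamma^{1/d})$.
\end{proof}

\begin{proof}{\it [Theorem \ref{thm:general}]}.\\
If $\sum_j|\psi_j|<\infty$, take independent symmetric innovations $\pm\sigma$ with $\sigma=(1-m)/\sum_j|\psi_j|$. They satisfy the GARCH recursion with $h_t=\sigma^2$ and a suitable $\alpha_0>0$. So $V_\psi$ is never below the stated limit.

For the converse, take any sequence of admissible processes whose coefficients behave as in the theorem. Since $\epsilon_t=Y_t-E(Y_t\mid\mathcal F_{t-1})$, we have $|\epsilon_t|\leq2$ and $h_t\leq1$. Taking expectations in the recursion shows that $\alpha_0\to0$. Along a subsequence, the coefficients converge and the laws converge weakly on the compact space $([-1,1]\times[-2,2]\times[0,1])^{\mathbb Z}$.

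The limit law is stationary and satisfies the limiting recursion. Under it, $\epsilon_t$ and $\nu_t=\epsilon_t^2-h_t$ are martingale differences, as one sees by testing against continuous functions of finitely many past coordinates. The bound
\[
E\Big(Y_t-m-\sum_{j<n}\psi_j\epsilon_{t-j}\Big)^2\leq\sum_{j\geq n}\psi_j^2
\]
also passes to the limit, so the representation of $Y_t$ is preserved.

Put $\phi_i=\alpha_i+\beta_i$ for $i\geq1$, with missing coefficients set to zero. In the limit, $\sum_i\phi_i=1$, $\alpha_1>0$, and
\[
h_t=\sum_{i\geq1}\phi_ih_{t-i}+\sum_{i\geq1}\alpha_i\nu_{t-i}.
\]
Summing over $t=1,\ldots,n$ shows that $\sum_{t=1}^n\nu_t$ is bounded uniformly in $n$. Its variance is $nE(\nu_1^2)$, so $\nu_t=0$. Then $h_t=\sum_i\phi_ih_{t-i}$, and stationarity gives $\sum_i\phi_iE(h_t-h_{t-i})^2=0$. As $\phi_1>0$, all the $h_t$ equal a single random variable $h$.

Given the past, $\epsilon_t$ is therefore equally likely to be $\sqrt h$ or $-\sqrt h$. Given $h$, the innovations are independent fair signs multiplied by $\sqrt h$. The conditional expectation of $Y_t$ given $h,\epsilon_t,\ldots,\epsilon_{t-n+1}$ is $m+\sum_{j<n}\psi_j\epsilon_{t-j}$, and it is at most one. Every sign pattern has positive conditional probability, so
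\[
\sqrt h\sum_{j<n}|\psi_j|\leq1-m\quad\mbox{almost surely, for every } n.
\]
Along the subsequence, $\Var(Y_t)$ converges to $E(h)\sum_j\psi_j^2$, which is thus at most the stated limit. Since the original sequence was arbitrary, the theorem follows.
\end{proof}

\end{document}
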